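\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ocp}{\textsc{ocp}\xspace}
\newcommand{\dynamic}{\textnormal{\textsc{dynamic}}\xspace}

\begin{document}
\title{Online Covering with Multiple Predictions via H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Anand, Ge, Kumar, and Panigrahi that online covering with $k$ predictions admits an $O(\log k)$-competitive algorithm, even against a benchmark that may follow a different prediction in every step. Their algorithm raises a variable in proportion to the \emph{sum} of its current and suggested values. We use a weighted \emph{geometric mean} instead, which reduces the analysis to two applications of H\"older's inequality. The proof covers arbitrary non-negative coefficients, fractional predictions, and the upper bounds $x_i\le 1$, where the original argument has a gap. It extends in a few lines to box constraints.
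\end{abstract}

\section{Introduction}

A planner who buys capacity before demand is known can often consult several forecasts. The forecasts may disagree, and the one that is useful today may be misleading tomorrow. Online algorithms with predictions~\cite{LV18,PSK18} give worst-case guarantees for decisions based on such unreliable advice. Gollapudi and Panigrahi~\cite{GP19} studied multiple predictions for ski rental, and Anand, Ge, Kumar, and Panigrahi~\cite{AGKP22} gave a general theorem for covering problems. The purpose of this paper is to prove that theorem more simply.

\paragraph{The Online Covering Framework.}
In online covering, linear constraints with non-negative coefficients arrive one at a time, and the algorithm must keep them satisfied at low cost without ever decreasing a variable. Fractional set cover and caching are standard examples, and the standard technique is a multiplicative update~\cite{AAABN09,BN09,GN14}. In the model of~\cite{AGKP22}, every constraint comes with $k$ suggested ways to satisfy it. Their main theorem says that an online algorithm can stay within a factor $O(\log k)$ of the cheapest solution that follows some suggestion in each step. They also show that this order of growth is optimal.

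\paragraph{Comparison with Prior Work on Online Covering with ML Prediction.}
The closest proof to ours is the original one. Anand \emph{et al.} run a multiplicative update until the constraint is half satisfied, and then double the solution. Their analysis has four lemmas. It uses a logarithmic potential that is shifted by a multiple of the benchmark and restricted to the variables that have not overtaken the benchmark. The derivative of this potential is estimated in two cases, and the remaining variables are absorbed by the unsatisfied half of the constraint. Later, Kevi and Nguyen~\cite{KN23} (see also~\cite{Ngu26}) obtained an $O(\log k)$ bound for $0$--$1$ problems against time-varying linear combinations of experts, by solving a regularized convex program in each step and constructing a dual solution.

We keep two ideas from~\cite{AGKP22}: the update is driven by the sum of the normalized suggestions, and the cost is compared with a potential in continuous time. The update rule and the potential are different. For a small $\eps>0$, we raise $x_i^\eps$ at a constant rate, and we measure progress towards the benchmark solution $z$ by
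\[
   \phi=\sum_i c_i\,x_i^{\eps}z_i^{1-\eps},
\]
where the $c_i$ are the costs. Since $\phi$ vanishes at $x=0$, no shift is needed. Since $\phi$ is linear in the quantities $x_i^\eps$, its derivative needs no case analysis. Finally, H\"older's inequality bounds $\phi$ whether or not $x_i$ has overtaken $z_i$. So no variable is removed from the potential, and the halving and doubling disappear.

Some of the ingredients have precedents in online covering without predictions. We drop a variable from the constraint once it reaches its upper bound, as in the knapsack-cover inequalities of Carr \emph{et al.}~\cite{CFLP00} and their online use by Gupta and Nagarajan~\cite{GN14}. Chan, Huang, and Kang~\cite{CHK15} bring powers into linear covering in another way, by replacing the objective with a more convex surrogate in a primal-dual analysis. For a different recent approach to fractional set cover, through the minimax principle, see~\cite{KMPS26}.

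\paragraph{Comparison with Online Learning.}
Replacing an exponential update by a polynomial one of logarithmic degree is familiar from the $p$-norm algorithms of online learning~\cite{GLS01,Gen03}. Our last step is also classical: the cost appears on both sides of an inequality, with a smaller exponent on the right, and is divided out. The usual proof of Doob's $L^p$ maximal inequality ends in the same way.

\paragraph{Our Contributions.}
\begin{itemize}
\item[--] We prove the main theorem of~\cite{AGKP22} with a deterministic algorithm and one short lemma (Section~\ref{sec:alg}). H\"older's inequality is the only outside result used.
\item[--] The proof accounts for the bounds $x_i\le1$. We show that, because of these bounds, the algorithm as stated in~\cite{AGKP22} has unbounded competitive ratio for general coefficients, even when $k=2$ (Section~\ref{sec:caps}). The theorem itself is correct, as our proof shows.
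\item[--] The same lemma gives the extension to box constraints, which has a separate analysis in~\cite{AGKP22} (Section~\ref{sec:box}).
\end{itemize}

\section{The Online Covering Framework}

\subsection{Problem Statement}

An instance of the \emph{online covering problem} (\ocp) has variables $x\in[0,1]^n$, initially zero, and a known objective $c\cdot x$ with $c\ge0$. Step $j\in[m]$ reveals a constraint $a_j\cdot x\ge1$, where $a_j=(a_{ij})_{i\in[n]}\ge0$, together with $k$ \emph{suggestions}
\[
   v(j,1),\dots,v(j,k)\in[0,1]^n, \qquad a_j\cdot v(j,s)\ge1\quad\text{for all }s\in[k].
\]
The algorithm must satisfy the constraint before the next step, and may never decrease a variable. Inequalities between vectors are coordinatewise.

\paragraph{The Multiple Predictions Setting.}
The benchmark may choose a different suggestion in each step:\footnote{This is the benchmark described in words in~\cite{AGKP22} and used in the proof there. The displayed formula in that paper lets $s$ depend on the coordinate as well. That reading cannot be intended, since it gives value $0$ for the constraint $x_1+x_2\ge1$ with suggestions $(1,0)$ and $(0,1)$.}
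\[
   \dynamic=\min\bigl\{c\cdot z:\ \text{for every }j\in[m]\text{ there is }s\in[k]\text{ with }z\ge v(j,s)\bigr\}.
\]

\paragraph{The Experts Setting.}
Here the benchmark must use the same index $s$ in all steps. This can only raise its cost, so an upper bound against \dynamic applies to this setting too.

\subsection{Our Results}

We prove Theorem~2.1 of~\cite{AGKP22} in the following explicit form.

\begin{theorem}\label{thm:main}
For every $k\ge1$, some deterministic online algorithm for \ocp with $k$ suggestions has cost at most $4\log_2(4k)\cdot\dynamic$ on every instance.
\end{theorem}

The robust version of this theorem and the applications to set cover and caching in~\cite{AGKP22} use it as a black box, so they carry over unchanged.

\section{Online Covering Algorithm}\label{sec:alg}

Fix $\eps=1/\log_2(4k)\in(0,\frac12]$. A variable should grow quickly if it is cheap, has a large coefficient, and is strongly suggested. Algorithm~\ref{alg:ocp} combines the last two factors into a weight $w_i$ and raises $x_i^\eps$ at rate $w_i/c_i$. Variables that have reached $1$ are left out of the constraint when the weights are computed. We call one iteration of the loop a \emph{phase}.

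\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Online Covering Algorithm}\label{alg:ocp}
\textbf{Offline:} set $x_i=1$ if $c_i=0$, and $x_i=0$ otherwise.\;
\textbf{Online:} in step $j$,\;
\While{$a_j\cdot x<1$}{
  Let $b_i=a_{ij}$ if $x_i<1$, and $b_i=0$ if $x_i=1$.\;
  Let $\displaystyle u=\sum_{s=1}^k\frac{v(j,s)}{b\cdot v(j,s)}$ and $w_i=b_i\,u_i^{\eps}$.\;
  Simultaneously for all $i$ with $w_i>0$, raise $x_i^{\eps}$ at the constant rate $w_i/c_i$, until $a_j\cdot x=1$ or one of these variables reaches $1$.\;
}
\end{algorithm}

We first check that the algorithm is valid. Let $v$ be any suggestion of step $j$. While a phase is running, we have $b\cdot(v-x)\ge a_j\cdot(v-x)>0$, because the coordinates left out of $b$ have $v_i\le1=x_i$. Hence
\begin{equation}\label{eq:behind}
   0\le b\cdot x<b\cdot v .
\end{equation}
So $u$ is well defined and $b\cdot u=k$. In particular some $w_i$ is positive, and every such $i$ has $x_i<1$ and thus $c_i>0$. Each phase therefore ends in finite time, either by satisfying the constraint or by bringing a new variable to $1$. It follows that $x$ stays in $[0,1]^n$ and that there are at most $m+n$ phases in all. Within a phase, a rising variable is given by $x_i(t)=(x_i(0)^\eps+t\,w_i/c_i)^{1/\eps}$, so executing the phase amounts to a monotone search over the single number $t$.

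The analysis uses H\"older's inequality in the following form: for non-negative vectors $g,p,r$,
\begin{equation}\label{eq:holder}
   \sum_i g_i\,p_i^{\eps}\,r_i^{1-\eps}\le(g\cdot p)^{\eps}\,(g\cdot r)^{1-\eps}.
\end{equation}

\begin{lemma}\label{lem:key}
Suppose that $z\ge v$ for some suggestion $v$ of step $j$. Then, throughout each phase of step $j$,
\[
   \sum_i w_i\,x_i^{1-\eps}\le k^{\eps}\sum_i w_i\,z_i^{1-\eps}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:holder}, \eqref{eq:behind}, and $b\cdot u=k$,
\[
   \sum_i b_i\,u_i^{\eps}\,x_i^{1-\eps}\le(b\cdot u)^{\eps}(b\cdot x)^{1-\eps}\le k^{\eps}\,(b\cdot v)^{1-\eps}.
\]
Since $u\ge v/(b\cdot v)$ and $z\ge v$,
\[
   \sum_i b_i\,u_i^{\eps}\,z_i^{1-\eps}\ge\sum_i\frac{b_i\,v_i}{(b\cdot v)^{\eps}}=(b\cdot v)^{1-\eps}.\qedhere
\]
\end{proof}

The two sums in the lemma measure the growth of the cost and of the potential, so it remains to integrate.

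\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z$ attain \dynamic, and put $\phi=\sum_i c_i\,x_i^{\eps}z_i^{1-\eps}$. During a phase, $c_i\,\frac{d}{dt}(x_i^\eps)=w_i$ for every $i$. The chain rule for $x_i=(x_i^\eps)^{1/\eps}$ and Lemma~\ref{lem:key} give
\[
   \eps\,\frac{d(c\cdot x)}{dt}=\sum_i w_i\,x_i^{1-\eps}\le k^{\eps}\sum_i w_i\,z_i^{1-\eps}=k^{\eps}\,\frac{d\phi}{dt}.
\]
Both $c\cdot x$ and $\phi$ start at $0$ and change only during phases. Integrating and applying \eqref{eq:holder}, we find that the final solution satisfies
\begin{equation}\label{eq:end}
   \eps\,(c\cdot x)\le k^{\eps}\phi\le k^{\eps}\,(c\cdot x)^{\eps}(c\cdot z)^{1-\eps}.
\end{equation}
Hence $c\cdot x\le(k^\eps/\eps)^{1/(1-\eps)}\,(c\cdot z)$. With $q=1/\eps=\log_2(4k)\ge2$, this factor equals $q\,(qk)^{1/(q-1)}$. It is at most $4q$, because $q$ and $k$ are both at most $2^{q-1}$.
\end{proof}

\subsection{The Role of the Upper Bounds on the Variables}\label{sec:caps}

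The proof is now complete. This subsection explains why we renormalize the suggestions when a variable reaches its upper bound.

Algorithm~1 of~\cite{AGKP22} makes the suggestions tight once per step. It then raises each variable with $x_i<\frac12$ at rate
\[
   \frac{dx_i}{dt}=\frac{a_{ij}}{c_i}\Bigl(x_i+\frac1k\sum_{s}v_i(j,s)\Bigr)
\]
until $a_j\cdot x\ge\frac12$, and outputs $2x$. However, the proof of Lemma~3.4 of that paper also credits this rate to the variables that have stopped at $\frac12$. This is harmless for $0$--$1$ coefficients, where such a variable either is absent from the constraint or ends the loop. For general coefficients the guarantee fails.

To see this, take $M\ge2$, costs $(1,1,M^2)$, and the single constraint
\[
   \Bigl(1-\frac1M\Bigr)x_1+\frac1M\,x_2+x_3\ge1,
\]
with the tight suggestions $(1,1,0)$ and $(0,0,1)$. Then $\dynamic=2$. While their loop runs, $dx_2/dt\le1/M$ and $dx_3/dt\ge1/(2M^2)$, so $x_2\le2Mx_3$. Since $x_1\le\frac12$, the loop cannot stop before $x_2/M+x_3\ge1/(2M)$. This forces $x_3\ge1/(6M)$, so the cost is at least $M/6$, which is unbounded although $k=2$.

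In our proof, the upper bounds are handled entirely by the definition of $b$ and inequality~\eqref{eq:behind}.

\section{Online Covering with Box Constraints}\label{sec:box}

Anand \emph{et al.} also consider the following program, which includes fractional facility location:
\[
   \min\Bigl\{\sum_i c_iy_i+\sum_{i,j}d_{ij}x_{ij}\ :\ 0\le x_{ij}\le y_i\le1\ \ \forall i,j,\quad \sum_i a_{ij}x_{ij}=1\ \ \forall j\Bigr\}.
\]
The costs $c_i\ge0$ are known in advance, and the $y_i$ may only increase. Step $j$ reveals the numbers $a_{ij},d_{ij}\ge0$ and $k$ feasible suggestions. We use only their proposals $v(j,s)\in[0,1]^n$ for the column $(x_{ij})_{i\in[n]}$, which satisfy $a_j\cdot v(j,s)\ge1$. Write $\hat y_i$ and $z_{ij}$ for the values of $y_i$ and $x_{ij}$ in the \dynamic solution. All we need is that each column of $z$ dominates a proposal from its step, and that $\hat y_i\ge z_{ij}$.

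\subsection{Online Algorithm}

Start with $y_i=1$ if $c_i=0$, and $y_i=0$ otherwise. In step $j$ the new column starts at zero. First raise the entries with $d_{ij}=0$ to $y_i$ at no cost, stopping early if the constraint is met. Then run the loop of Algorithm~\ref{alg:ocp} on the column, with the following rates for the indices with $w_i>0$:
\begin{itemize}
\item[--] while $x_{ij}<y_i$, raise $x_{ij}^\eps$ at rate $w_i/d_{ij}$;
\item[--] once $x_{ij}=y_i$, raise both $x_{ij}^\eps$ and $y_i^\eps$ at rate $w_i/(c_i+d_{ij})$.
\end{itemize}
The initializations ensure that $d_{ij}>0$ in the first case and $c_i>0$ in the second. The validity argument and Lemma~\ref{lem:key} apply to the column without change.

\subsection{Analysis}

\begin{theorem}
For online covering with box constraints and $k$ suggestions, the algorithm above has cost at most $4\log_2(4k)\cdot\dynamic$.
\end{theorem}
\begin{proof}
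Let $C$ be the current cost, and put
\[
   \phi=\sum_i c_i\,y_i^{\eps}\,\hat y_i^{1-\eps}+\sum_{i,j}d_{ij}\,x_{ij}^{\eps}\,z_{ij}^{1-\eps}.
\]
Both start at $0$, and the free increases change neither. Under either rule, index $i$ contributes exactly $w_i\,x_{ij}^{1-\eps}$ to $\eps\,dC/dt$. It contributes at least $w_i\,z_{ij}^{1-\eps}$ to $d\phi/dt$, because $\hat y_i\ge z_{ij}$. Lemma~\ref{lem:key} thus gives $\eps\,dC/dt\le k^\eps\,d\phi/dt$. Integrating and applying \eqref{eq:holder} to all the variables together yields
\[
   \eps\,C\le k^{\eps}\phi\le k^{\eps}\,C^{\eps}\,(\dynamic)^{1-\eps}.
\]
We conclude as we did after~\eqref{eq:end}.
\end{proof}

\section{Future Directions}

Our analysis uses the linearity of the objective to compute the growth of the cost and to bound the potential by H\"older's inequality. It is natural to ask which convex objectives admit an equally short argument. Another question is whether an update based on a geometric mean can simplify other analyses that rely on a shifted logarithm, particularly for problems in which variables may also decrease.

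\end{document}
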